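# SCALE INVARIANT RANK-ONE QUASI-NEWTON METHODS CAN STALL ARBITRARILY LONG NEAR A SOLUTION WITH SEVERAL ZERO COMPONENTS

Claude

*Autonomous unpublished manuscript*

## SCOPE:

Paloschi and Perkins [1988] gave rank-one Quasi-Newton methods whose iterates do not depend on the units of the variables or of the equations. Their convergence proof needs a solution without zero components.

One might hope to remove this restriction by choosing the update more carefully. We show that no choice gives a rate of convergence valid throughout a neighbourhood of the solution, once two components of the solution vanish and there are at least three variables.

## SUMMARY

We consider all deterministic rank-one secant methods, with unlimited memory, which are invariant under general scaling of the equations and diagonal scaling of the variables.

Let $n\ge3$ and let the solution have two zero components. For every such method taking full steps we construct one smooth, well conditioned system with the following property. For arbitrarily small $\rho$ and every $N$, some run started within $\rho$ of the solution, with the exact Jacobian, keeps an error of at least $\rho^3/32$ up to iteration $N$ or until it breaks down. The exponent 3 is sharp, since a scale invariant method attains it in two steps.

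With ten zero components and an approximate initial Jacobian, arbitrary step lengths do not prevent stalling. If updates may also be skipped, the best worst-case linear rate is exactly that of the chord method, which never updates.

For methods which are also invariant under a shift of the origin, the results hold at every solution, for $n\ge3$ and $n\ge10$ respectively.

## 1. INTRODUCTION

Let $f:R^n\to R^n$ have Jacobian $F'$, and let $x_*$ be a solution of $f(x)=0$. Put $f_k=f(x_k)$ and $y_k=f_{k+1}-f_k$. Starting from $x_0$ and a nonsingular $B_0$, a *rank-one method* computes

$$p_k=-\lambda_kB_k^{-1}f_k,\qquad x_{k+1}=x_k+p_k, \tag{1}$$

$$B_{k+1}=B_k+(y_k-B_kp_k)v_k^T,\qquad v_k^Tp_k=1. \tag{2}$$

The real number $\lambda_k\ne0$ and the vector $v_k$ may be any functions of $B_0$ and of the iterates and function values obtained so far. In particular $v_k$ may depend on $f_{k+1}$. No continuity is assumed.

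The method takes *full steps* if $\lambda_k=1$ for all $k$. It *skips* an update if it takes $v_k=0$ instead of (2); this is allowed only where we say so. A run stops when $f_k=0$, when $B_k$ is singular, or when its rule is undefined.

Given a nonsingular $S_f$ and a positive diagonal $S_x$, consider the change of scale

$$\underline f(x)=S_ff(S_x^{-1}x),\qquad \underline x_0=S_xx_0,\qquad \underline B_0=S_fB_0S_x^{-1}. \tag{3}$$

The method is *scale invariant* if, for every smooth $f$, the two runs have the same length and $\underline x_k=S_xx_k$.

Broyden's [1965] "good" method is invariant under $S_f$ and his "bad" method under $S_x$; see Griewank [2012] for a survey. Paloschi and Perkins [1988] obtained both invariances by taking $v_k$ proportional to the vector with components

$$[p_k]_i\,/\,[x_k]_i^2 \qquad(\text{zero if }[x_k]_i=0). \tag{4}$$

They proved local superlinear convergence when $x_*$ has no zero components. They also proposed replacing $x_k$ in (4) by $p_0$ or by $x_k-x_0$. These two variants are unaffected by a shift of the origin, and come with similar provisos on $p_0$ and $x_*-x_0$.

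Their proof rests on the theory of Broyden, Dennis and Moré [1973], which gives more than the convergence of each run. Say that a method has a *uniform local rate* on $f$ if there are a neighbourhood of $x_*$ and numbers $\alpha_k\to0$ such that every run started there with $B_0=F'(x_0)$ can stop only at $x_*$ and satisfies $\|x_k-x_*\|\le\alpha_k$. That theory gives $\alpha_k=C2^{-k}$. For Broyden's two methods, Lin, Ye and Zhang [2021] give bounds of the form $(C/\sqrt k)^k$.

We show that, at solutions with enough zero components, scale invariance excludes a uniform local rate altogether. We know of no earlier lower bound for this class. The obstruction is nonlinear: on a nonsingular linear system, a full-step rank-one method which does not break down terminates within $2n$ steps (Gay [1979]). Updates using adjoint derivatives (Schlenkrich, Griewank and Walther [2010]) lie outside the class.

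Three general ideas are borrowed.

- Choosing function values in response to the method is the resisting oracle of Nemirovski and Yudin [1983].
- An adversary who controls the units appears in online learning, in Ross, Mineiro and Langford [2013]. Kotłowski [2017] proves a lower bound there for full linear invariance.
- Fitting a function to a prescribed Quasi-Newton run is the usual way to build counterexamples for BFGS; see Mascarenhas [2004] and, with bump functions, Liu, Li and Wen [2026].

The new ingredient is lemma 2.3. Once an update has coupled a variable of unknown scale to the others, later rank-one corrections cannot undo the coupling, and it can be used to steer the steps.

Section 2 develops this mechanism. Section 3 applies it to full steps, and section 4 to arbitrary step lengths and skipped updates.

## 2. HIDING VARIABLES FROM A SCALE INVARIANT METHOD

Norms are Euclidean, or the induced operator norms. Put $e_k=x_k-x_*$. Skipping is allowed throughout this section.

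**Definition:** A *record* is obtained by starting the method at $x_0$ with $B_0=I$ and supplying vectors $r_k$ of our choice in place of $f(x_k)$.

Let $V=U\oplus Z$, where $U$ and $Z$ are spanned by coordinate vectors and the components of $x_*$ in $Z$ vanish. We always take $e_0$ and all $r_k$ in $V$. The range of $B_k-I$ then lies in $V$. Hence all $p_k$ and $e_k$ lie in $V$, and $B_kV=V$ whenever $B_k$ is nonsingular.

Let $P$ be the orthogonal projection onto $U$, and put $u_k=Pe_k$. Let $S_t$ multiply the components in $Z$ by $t$ and leave the others unchanged. Thus $S_tx_*=x_*$, and $S_t\to P$ on $V$ as $t\to0$.

When treating full steps (section 3) we put $R_k=\{0\}$. When treating arbitrary step lengths (section 4) we put $R_k=\mathrm{span}(r_k)$. In both cases

$$y_k-B_kp_k=r_{k+1}-(1-\lambda_k)r_k\in r_{k+1}+R_k. \tag{5}$$

**Lemma 2.1:**

If the record produces $p_{k+1}$, then $B_kp_{k+1}\in\omega r_{k+1}+R_k$ for some $\omega\neq0$.

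**Proof:**

Let $a=v_k^Tp_{k+1}$. By (1), (2) and (5),

$$B_kp_{k+1}=-(\lambda_{k+1}+a)r_{k+1}+a(1-\lambda_k)r_k .$$

Suppose $\lambda_{k+1}+a=0$. Then $a\ne0$, so the update was not skipped, and $\lambda_kp_{k+1}=-a(1-\lambda_k)p_k$. Multiplying by $v_k^T$ gives $\lambda_k=\lambda_k-1$, which is absurd. ∎

Fix a $C^\infty$ function $\chi$ which equals 1 near the origin and vanishes outside the unit ball. A *bump* is a map $e\mapsto\chi((e-a)/\rho)\,w$. It has centre $a$ and coefficient $w$, and its *ball* is $\{\|e-a\|\le\rho\}$. For fixed $\rho$, each of its derivatives tends uniformly to zero with $w$.

The next lemma turns a record into a real run. It puts no restriction on the components of $r_k$ in $Z$.

**Lemma 2.2:**

Let the method be scale invariant, and let $(x_k,r_k)$, $0\le k\le N$, be a record with distinct $u_k$. Let $h$ be smooth and $J$ nonsingular, with

$$h(u_k)=JPr_k\qquad(0\le k\le N). \tag{6}$$

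Let $J_t\to J$ as $t\to0$, and fix disjoint balls centred at the $u_k$.

For small $t>0$ there is a sum $\varphi_t$ of bumps on these balls, with coefficients tending to zero, having the following property. On

$$f(x)=(h+\varphi_t)(x-x_*),$$

the run from $x_*+S_te_0$ with initial matrix $J_t$ has iterates $x_*+S_te_k$, and it stops at the last of them if the record does. Moreover $\|S_te_k\|\ge\|u_k\|$ and $F'(x_*+S_te_0)=h'(S_te_0)$.

**Proof:**

Give the bump at $u_k$ the coefficient $J_tS_tr_k-h(S_te_k)$, which tends to zero by (6). For small $t$ this bump is constant near $S_te_k$, and the other bumps vanish there. Hence $f(S_tx_k)=J_tS_tr_k$, and the Jacobian is as stated.

The function $\tilde f(x)=(J_tS_t)^{-1}f(S_tx)$ satisfies $\tilde f(x_k)=r_k$. So the record is the run on $\tilde f$ from $(x_0,I)$. Now apply (3) with $S_x=S_t$ and $S_f=J_tS_t$. The inequality follows from $PS_te_k=u_k$. ∎

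It remains to keep the $u_k$ distinct and away from the origin. Put

$$D_k=PB_k^{-1}R_k,\qquad \Lambda_k=u_{k+1}+D_k .$$

For full steps $\Lambda_k$ is the point $u_{k+1}$. Otherwise it is the line through $u_k$ and $u_{k+1}$, when these differ.

**Definition:** Let $K\subset U$ be compact and nonempty. Step $k$ of a record, which has produced $x_{k+1}$, is *trapped* if:

(a) $Pr_k\ne0$, $Pp_k\ne0$ and $PB_kZ\not\subset PR_k$;

(b) $u_0,\dots,u_k$ are distinct, and none of $u_0,\dots,u_{k-1}$ lies in $\Lambda_k$;

(c) $\Lambda_k$ lies in an affine hyperplane of $U$ which misses $K$.

These conditions imply $u_{k+1}\notin K\cup\{u_0,\dots,u_k\}$.

**Lemma 2.3:**

Let step $k$ be trapped, let $\dim U>\dim Z+\dim R_k$, and let $C\subset U$ be countable. For every $w\in U$ outside the proper subspace

$$W=P(B_kZ+R_k)$$

there is $r_{k+1}\in V$ with $Pr_{k+1}=w$ such that either the record stops, or step $k+1$ is trapped and $u_{k+2}\notin C$.

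**Proof:**

Write $H=B_k^{-1}$. We first show that $PHZ\not\subset D_k$. Otherwise $H(Z+R_k)\subset Z+HR_k$. Since $Pr_k\neq0$, the left side has dimension $\dim Z+\dim R_k$, so equality holds. Then $B_kZ\subset Z+R_k$, contrary to (a).

Consider the linear forms $\ell$ on $U$ which vanish on $D_k$. By (c) and the compactness of $K$, those for which

$$\Pi=\{u\in U:\ \ell(u-u_{k+1})=0\}$$

misses $K$ form a nonempty open set. Put $E=C\cup\{u_0,\dots,u_k\}$. We require in addition that $\ell$ does not vanish on $PHZ$, and that $\Pi$ contains no point of $E\setminus\Lambda_k$. These requirements exclude only countably many proper subspaces of forms, so a suitable $\ell$ exists.

Choose $z\in Z$ with $\ell(PH(w+z))=0$, and supply $r_{k+1}=w+z$. Suppose the record continues. By lemma 2.1,

$$Pp_{k+1}\in\omega PHr_{k+1}+D_k,\qquad\omega\ne0,$$

so $\ell(Pp_{k+1})=0$. Also $Pp_{k+1}\notin D_k$. For otherwise $Hr_{k+1}\in Z+HR_k$, which gives $w\in W$.

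The line $L=u_{k+1}+\mathrm{span}(Pp_{k+1})$ therefore lies in $\Pi$ and meets $\Lambda_k$ only at $u_{k+1}$. So $L$ contains no point of $E$ except possibly $u_{k+1}$. Since $\Lambda_{k+1}\subset L$ and $u_{k+2}\ne u_{k+1}$, this proves (b) and (c) for step $k+1$, and $u_{k+2}\notin C$.

Finally take $z_0\in Z$ with $PB_kz_0\notin PR_k$. By (5),

$$PB_{k+1}z_0=b+(v_k^Tz_0)\,w,\qquad b\in PB_kz_0+PR_k .$$

Here $b$ is a nonzero element of $W$, while $w\notin W$. Hence $PB_{k+1}z_0$ is not a multiple of $w$. As $PR_{k+1}\subset\mathrm{span}(w)$ and $w\ne0$, condition (a) holds for step $k+1$. ∎

**Lemma 2.4:**

Assume the hypotheses of lemma 2.3 at step $m$. Let $h$ be smooth, satisfy (6) for $k\le m$, and map $U\setminus K$ into $JU$.

For any $N>m$ the record can be continued up to $x_N$, or until it stops, and bumps centred at $u_{m+1},u_{m+2},\dots$ can be added to $h$, so that:

- (6) holds throughout and the $u_k$ are distinct;
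- $u_k\notin K$ for $k>m$, and $u_k\notin C$ for $k>m+1$.

Once a centre is known, the radius and then the coefficient of its bump may be taken as small as we please.

**Proof:**

Let step $k$ be trapped. Take a ball about $u_{k+1}$ which excludes $u_0,\dots,u_k$. An arbitrarily small bump on it, with coefficient in $JU$, places $w=J^{-1}h(u_{k+1})$ in $U\setminus W$. Apply lemma 2.3 and repeat. ∎

## 3. THE WORST CASE FOR FULL STEPS

**Theorem 3.1:**

Let $n\ge3$ and let $x_*$ have at least two zero components. For every scale invariant rank-one method with full steps there exist a $C^\infty$ function $f$ and positive numbers $\rho_j\to0$ with the following properties.

(i) $f(x_*)=0$, $F'(x_*)=I$, and $\|F'(x)-I\|\le1/2$ for all $x$. The Jacobian has a Lipschitz constant independent of the method.

(ii) For every $j$ and every $N$ there is $x_0$ with $\|x_0-x_*\|\le\rho_j$ whose run, with $B_0=F'(x_0)$, satisfies

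$$\|x_k-x_*\|\ge\rho_j^3/32$$

for all $k\le N$ for which $x_k$ is defined.

In particular the method has no uniform local rate on $f$.

Note that $f$ does not depend on $j$ or $N$. By (i), $x\mapsto x-f(x)$ is a contraction, so $x_*$ is the only solution.

**Proof:**

*The first two steps.* Let the first two components of $x_*$ vanish. Write $(a,b,c)$ for the first three components of $e$, and put

$$h_0(e)=e+\chi(e/\sigma)\,(ac,\ bc,\ a^2+b^2,\ 0,\dots,0),$$

with $\sigma$ so small that $\|h_0'-I\|\le1/4$ everywhere.

Let $V$ be spanned by the first three coordinate vectors. For small $\varepsilon\in(0,1/2]$ begin a record with

$$e_0=(\varepsilon,\varepsilon,\varepsilon^2),\qquad r_0=(\varepsilon,\varepsilon,0),\qquad r_1=\frac{\varepsilon^2}{1-\varepsilon^2}\,(-\varepsilon,-\varepsilon,1+\varepsilon^2).$$

Then $e_1=(0,0,\varepsilon^2)$. Since $v_0^Tp_0=1$, one of the first two components of $v_0$ is nonzero. Let $Z$ be spanned by the corresponding coordinate vector $z$, and $U$ by the other two in $V$. If $v_0$ is undefined, make either choice.

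We have $h_0(U)\subset U$. In the coordinates $(s,c)$ of $U$, near the origin,

$$h_0(s,c)=(s+sc,\ c+s^2),\qquad u_0=(\varepsilon,\varepsilon^2),\qquad u_1=(0,\varepsilon^2).$$

The matrix $J=h_0'(u_0)$ maps $U$ onto $U$, where it acts as

$$\begin{pmatrix}1+\varepsilon^2&\varepsilon\\2\varepsilon&1\end{pmatrix}.$$

Direct multiplication verifies (6) for $h_0$ and $k=0,1$.

Suppose $x_2$ is produced. By lemma 2.1, $p_1$ is a nonzero multiple of $r_1$. Hence $u_2\ne u_1$, and $u_2$ lies on the line

$$(1+\varepsilon^2)s+\varepsilon c=\varepsilon^3. \tag{7}$$

This line misses $u_0$, and its distance from the origin is at least $\varepsilon^3/2$. Moreover $PB_1z=(v_0^Tz)Pr_1\ne0$. So step 1 satisfies (a) and (b).

*Choice of the starting points.* We need one run for each pair $(j,N)$, and these runs must not interfere.

Regard $T(\varepsilon)=(u_0,u_1,u_2)$ as a point of the compact metric space $(R^n\cup\{\infty\})^3$, with $u_2=\infty$ if $x_2$ is not produced. A given point of $R^n$ is an entry of $T(\varepsilon)$ for only finitely many $\varepsilon$. Indeed, either $c=\varepsilon^2$, or $\varepsilon$ solves the cubic (7) with $s=a+b$.

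Take small $\rho_j\to0$ and put $I_j=[\rho_j/2,\,2\rho_j/3]$. By compactness there is a point $\tau_j$ every neighbourhood of which contains $T(\varepsilon)$ for uncountably many $\varepsilon\in I_j$. Passing to a subsequence, assume $\tau_j\to\tau$. The finite entries of $\tau$ and of all $\tau_j$ form a closed countable set $C_0$, which contains $0$.

Enumerate the pairs $(j,N)$ with $N\ge2$. For each in turn choose $\varepsilon_{j,N}\in I_j$ so that:

- $T(\varepsilon_{j,N})$ is within $1/(j+N)$ of $\tau_j$;
- its finite entries avoid $C_0$ and the entries of the triples already chosen.

The second condition excludes only countably many $\varepsilon$, so the choice is possible.

Let $A$ be the set of finite entries of the chosen triples. Its accumulation points in $R^n$ lie in $C_0$. Thus $C=C_0\cup A$ is closed and countable, and each point of $A$ is isolated in $C$.

*Rules for the bumps.* We treat the pairs in order and add finitely many bumps for each. Number all bumps $\nu=1,2,\dots$ as they are created.

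Each centre $a_\nu$ will be either an entry of the current triple or a point outside $C$. Hence $d_\nu=\mathrm{dist}(a_\nu,\,C\setminus\{a_\nu\})>0$. Each centre will also lie outside the balls of earlier pairs. We may therefore require:

(R1) the radius is at most $2^{-\nu-3}d_\nu$, and the ball is disjoint from the balls of earlier pairs;

(R2) the bump and its derivatives of order at most $\nu+1$ have norm at most $2^{-\nu-2}$.

*Treatment of one pair.* Let $\varepsilon=\varepsilon_{j,N}$, and let $h$ be $h_0$ plus the bumps of earlier pairs. By (R1), the finite entries of $T(\varepsilon)$ lie outside the balls of those bumps.

Suppose $x_2$ is produced. Let $K$ consist of the points of $U$ which lie in those balls or in the disc $\|u\|\le\varepsilon^3/4$.

The directions of lines in the plane $U$ through $u_2$ form a circle of length $\pi$. Those meeting ball $\nu$ occupy an arc of length at most $2\arcsin 2^{-\nu-3}\le\pi2^{-\nu-3}$. Those meeting the disc occupy at most $\pi/3$. The total is at most $\pi/8+\pi/3<\pi$, so some line through $u_2$ misses $K$.

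Step 1 is therefore trapped. Also $\dim U=2>\dim Z$, and $h=h_0$ on $U\setminus K$. Apply lemma 2.4 with the countable set $C\cap U$, observing (R1) and (R2). The new balls exclude $u_0$, so we still have $h'(u_0)=J$. If $x_2$ is not produced, this paragraph and the previous two are omitted.

In either case apply lemma 2.2 with $J_t=h'(S_te_0)$. Choose first the radii and then $t\le1$ small enough for (R1) and (R2). The resulting run starts with the exact Jacobian, and

$$\|S_te_0\|\le3\varepsilon/2\le\rho_j,\qquad \|S_te_k\|\ge\|u_k\|\ge\varepsilon^3/4\ge\rho_j^3/32 .$$

The points $S_te_k$ are interior to the balls of this pair. By (R1), later bumps change neither this run nor its initial Jacobian.

*Conclusion.* Let $f(x)$ be the sum of $h_0$ and all the bumps, evaluated at $x-x_*$. By (R2) the series converges uniformly with all its derivatives, and it changes the first and second derivatives of $h_0$ by at most $1/4$. No ball contains $0$, because $0\in C$ is never a centre. This proves (i) and (ii). ∎

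The exponent 3 cannot be lowered.

**Theorem 3.2:**

There is a scale invariant rank-one method with full steps having the following property. If $F'$ is Lipschitz near a solution $x_*$ and $F'(x_*)$ is nonsingular, then its runs with $B_0=F'(x_0)$ and $x_0$ near $x_*$ either reach $x_*$ before $x_2$ or satisfy

$$\|x_2-x_*\|=O(\|x_0-x_*\|^3).$$

**Proof:**

Put $q_k=B_k^{-1}f_{k+1}$. Among the indices with $[p_k]_i\neq0$, take the first which minimizes $|[q_k]_i/[p_k]_i|$. Let $v_k$ be the $i$-th coordinate vector divided by $[p_k]_i$. This is a column update as in Martínez [1984], with a different choice of column.

Under (3), both $p_k$ and $q_k$ are multiplied by $S_x$. So the index is unchanged, $v_k$ is multiplied by $S_x^{-1}$, and the method is scale invariant.

Let $\varepsilon=\|e_0\|$ be small. The first step is Newton's, so $e_1=O(\varepsilon^2)$, $\|p_0\|\ge\varepsilon/2$ and $q_0=e_1+O(\varepsilon^3)$. The choice of $i$ gives

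$$|v_0^Tq_0|\le\|q_0\|/\|p_0\|=O(\varepsilon).$$

Hence $B_1=B_0(I+q_0v_0^T)$ is nonsingular, and

$$p_1=-q_0/(1+v_0^Tq_0)=-e_1+O(\varepsilon^3).\qquad∎$$

In the setting of theorem 3.1, then, any number of iterations guarantees the same order of accuracy as two.

## 4. THE WORST CASE WITH CONTROL OF THE STEP

Implementations usually limit the step, for instance by bounding $|[p_k]_i|/|[x_k]_i|$, and may skip doubtful updates. We now allow both.

**Theorem 4.1:**

Let $x_*$ have at least ten zero components, and let $0<\gamma<\delta<1$. There exist $c>0$ and a matrix $J$ with $\|I-J^{-1}\|=\delta$ for which the following holds.

Take any scale invariant rank-one method, with arbitrary step lengths, any $N$, and any $\eta>0$. There are a $C^\infty$ function $f$ and a point $x_0$ with $0<\|x_0-x_*\|\le\eta$ such that:

- $f(x)-(x-x_*)$ vanishes near $x_*$, and its first and second derivatives are bounded by $\eta$ on $R^n$;
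- the run with $B_0=J$ satisfies, for all $k\le N$ for which $x_k$ is defined,

$$\|x_k-x_*\|\ge c\,\|x_0-x_*\|\qquad\text{if updates are never skipped}, \tag{8}$$

$$\|x_k-x_*\|\ge c\,\gamma^k\|x_0-x_*\|\qquad\text{if skipping is allowed}. \tag{9}$$

The chord method takes full steps and skips every update, and it is scale invariant. If $F'$ is continuous and $\|I-B_0^{-1}F'(x_*)\|\le\delta$, it contracts the error near $x_*$ by any prescribed factor greater than $\delta$. So by (9) its worst-case factor $\delta$ is the best possible.

**Proof:**

*The linear problem.* Let $V$ be spanned by ten coordinates in which $x_*$ vanishes. Group them in five *blocks* of two, and identify each block with the complex plane. In this proof $[e]_j$ denotes block $j$.

Choose distinct $\theta_1,\dots,\theta_5\in(0,\pi/2)$ with $\gamma<\sin\theta_j\le\delta=\sin\theta_1$, and put $\mu_j=\cos\theta_j\exp(\mathrm i\theta_j)$. Let $M$ multiply block $j$ by $\mu_j$ and act as the identity on the remaining coordinates. Put $J=M^{-1}$. Since $|1-\mu_j|=\sin\theta_j$, we have $\|I-J^{-1}\|=\delta$.

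There are $\eta_0>0$ and $0<c_0\le1$ such that, whenever $\mu_j',\mu_j''$ are within $\eta_0$ of $\mu_j$,

$$|1+s\mu_j'|\ge\gamma,\qquad \max_{j\in\{i,l\}}|1+s\mu_j'+s'\mu_j'\mu_j''|\ge c_0 \tag{10}$$

for all real $s,s'$ and all $i\ne l$.

The first inequality follows by continuity, since the line $\{1+s\mu_j\}$ is at distance $\sin\theta_j$ from $0$. For the second, a nonzero real quadratic cannot vanish at $\mu_i$, $\mu_l$ and their conjugates. So $(1,1)$, $(\mu_i,\mu_l)$ and $(\mu_i^2,\mu_l^2)$ are independent over the reals, and they remain uniformly independent under small perturbations.

*The first phase.* Start a record at $e_0=\varepsilon(1,1,1,1,1)$, with $\varepsilon=\eta/\sqrt5$. Say that $B_k$ has *chord form* if $(B_k-I)V\subset\mathrm{span}(r_k)$. In that case $p_k$ is a real multiple of $r_k$. The matrix $B_0$ has chord form. We choose $r_k$ as follows for as long as $B_0,\dots,B_{k-1}$ have chord form.

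At first all blocks are *active*. If the first update is not skipped, choose a block on which $v_0$ does not vanish, and call it inactive from $k=2$ on. That block of $r_k$, $k\ge2$, is chosen last, so as to make

$$v_0^Tr_k=0. \tag{11}$$

In an active block we put $[r_k]_j=g_j([e_k]_j)$. Initially $g_j(\zeta)=\mu_j\zeta$. We add to $g_j$ small bumps of the plane, whose discs exclude $0$ and all earlier points. We keep the Lipschitz constant of $g_j(\zeta)-\mu_j\zeta$ below $\eta_0$. Thus $[r_k]_j=\mu_j'[e_k]_j$ with $|\mu_j'-\mu_j|\le\eta_0$, and (10) gives

$$|[e_k]_j|\ge\gamma^k\varepsilon . \tag{12}$$

The bumps are chosen to secure two conditions.

(A) In each active block, the line $[e_k]_j+\mathrm{span}([r_k]_j)$ contains no $[e_l]_j$ with $l<k$.

(B) If $k\ge1$ and $U$ is the sum of any three active blocks, then $\Sigma_k=u_k+\mathrm{span}(Pr_{k-1},Pr_k)$ contains no $u_l$ with $l\le k-2$.

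To see that this is possible, assume (A) at index $k-1$. Then $[e_k]_j$ differs from all earlier points, so bumps can move the active blocks of $r_k$ through an open set. Condition (A) fails only if some $[r_k]_j$ lies in one of finitely many lines through $0$.

By (A) at index $k-1$ we also have $u_l-u_k\notin\mathrm{span}(Pr_{k-1})$ for $l\le k-2$. So (B) fails only if $Pr_k\in\mathrm{span}(Pr_{k-1},u_l-u_k)$ for some $l$ and $U$. Altogether only finitely many proper subspaces have to be avoided.

Taking $l=k-1$ in (A) shows that $r_{k-1}$ and $r_k$ are independent over the reals in every active block.

*Without skipping, the first phase is short.* Suppose no update is skipped and $B_1,B_2,B_3$ all have chord form. On $V$ write $B_k-I=r_k\psi_k^T$. By (5),

$$B_{k+1}-I=r_k\big(\psi_k-(1-\lambda_k)v_k\big)^T+r_{k+1}v_k^T\quad\text{on }V. \tag{13}$$

Independence gives $\psi_k=(1-\lambda_k)v_k$ and $\psi_{k+1}=v_k$, as linear forms on $V$, for $k=0,1,2$. Therefore $v_0=(1-\lambda_1)(1-\lambda_2)v_2$ on $V$. The factor is nonzero because $v_0^Tp_0=1$, and so $v_0^Tp_2\ne0$.

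But $p_2$ is a multiple of $r_2$, and this contradicts (11). Without skipping, the first phase therefore ends no later than with the choice of $r_3$.

*The trap.* If the record stops or reaches $x_N$ during the first phase, let $U$ be any three active blocks and $Z$ the other two, and go to the last part of the proof.

Otherwise there is a first $m$, with $1\le m<N$, such that $B_m$ does not have chord form, and $x_{m+1}$ is produced. By (13) with $k=m-1$, some coordinate vector $z\in V$ satisfies

$$(B_m-I)z=a\,r_{m-1}+b\,r_m,\qquad a\ne0 .$$

Let $Z$ be a sum of two blocks which contains $z$ and the inactive block, if there is one. Let $U$ be the sum of the other three. Then $\dim U=6>\dim Z+1$. We check that step $m$ is trapped.

The vectors $Pr_{m-1}$ and $Pr_m$ are independent, so $PB_mz\notin\mathrm{span}(Pr_m)$. By lemma 2.1 and the chord form of $B_{m-1}$,

$$p_m\in\omega r_m+\mathrm{span}(r_{m-1}),\qquad\omega\neq0 .$$

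This gives (a). It also shows that the line $\Lambda_m$ lies in $\Sigma_m$ and misses $u_{m-1}$. With (A) and (B) we obtain (b).

In each block of $U$ we have

$$[r_{m-1}]_j=\mu_j'[e_{m-1}]_j,\qquad [r_m-r_{m-1}]_j=\mu_j''[p_{m-1}]_j,$$

where $\mu_j',\mu_j''$ are within $\eta_0$ of $\mu_j$. Since $p_{m-1}$ is a real multiple of $r_{m-1}$, every point of $\Sigma_m$ has blocks

$$[e_{m-1}]_j\,(1+s\mu_j'+s'\mu_j'\mu_j'')$$

with real $s,s'$ independent of $j$. By (10) and (12) its norm is at least $c_0\gamma^{m-1}\varepsilon$.

Let $K$ be the closed ball in $U$ about $0$ with half this radius. A line missing a closed ball lies in a hyperplane missing it, so (c) holds.

*The function.* Let $g$ act on $U$ by the $g_j$, and put

$$h(e)=e+J\big(g(Pe)-MPe\big).$$

On $U$ this equals $Jg$, so (6) holds for the first phase. If a trap was set, continue the record by lemma 2.4, with $C$ empty. Then apply lemma 2.2 with $J_t=J$.

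All the bumps can be taken small enough for the stated bounds on derivatives, and can be made to vanish near the origin. The initial error lies between $\varepsilon$ and $\sqrt5\,\varepsilon$.

During the first phase the errors are at least $\gamma^k\varepsilon$. After it they are at least $c_0\gamma^{m-1}\varepsilon/2$. This proves (9). Without skipping, the first phase involves only indices $k\le3$, and (8) follows. In both cases we may take $c=c_0\gamma^3/(2\sqrt5)$. ∎

Theorem 4.1 needs invariance only under diagonal changes with $S_f=S_x$. To see this, form the record by supplying $J$ and $Jr_k$ in place of $I$ and $r_k$. The matrices $J^{-1}B_k$ obey the recursions used above. Since $J$ commutes with $S_t$, the proof of lemma 2.2 then works with $S_f=S_x=S_t$.

**Corollary 4.2:**

If the method is also invariant under shifts of the origin, then theorem 3.1 holds at every $x_*$ when $n\ge3$, and theorem 4.1 holds at every $x_*$ when $n\ge10$.

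**Proof:**

Apply the theorems at the origin and shift the problem. ∎

This covers the two shift invariant variants of (4) proposed by Paloschi and Perkins, however they are defined when a denominator vanishes.

## 5. CONCLUSIONS

The restriction on zero components in the theorem of Paloschi and Perkins is not a defect of their formula. With two zero components and at least three variables, every deterministic scale invariant rank-one method with full steps lacks a uniform local rate on some smooth, well conditioned problem. The best order of accuracy such methods can guarantee is exactly three.

With ten zero components and an approximate initial Jacobian, control of the step does not prevent stalling. Skipping updates prevents it, but gives no better worst-case rate than never updating.

The starting point in our examples depends on $N$. We have shown that the number of iterations cannot be bounded, and we do not claim that a particular run fails to converge. A single zero component, and the case $n=2$, remain open. We have not tried to reduce the number ten.

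Methods which recompute the Jacobian, or evaluate $f$ at extra points, lie outside the theorems. This includes the reinitialisation by finite differences which Paloschi and Perkins found to improve their code. Our results give a theoretical reason for including a device of that kind.

## REFERENCES

BROYDEN C.G. - "A class of methods for solving nonlinear simultaneous equations"
Math. Comp. - 19 - [1965], 577-593

BROYDEN C.G., DENNIS J.E. and MORÉ J.J. - "On the local and superlinear convergence of quasi-Newton methods"
J. Inst. Math. Appl. - 12 - [1973], 223-245

GAY D.M. - "Some convergence properties of Broyden's method"
SIAM J. Numer. Anal. - 16 - [1979], 623-630

GRIEWANK A. - "Broyden updating, the good and the bad!"
Documenta Math., Extra Volume: Optimization Stories - [2012], 301-315

KOTŁOWSKI W. - "Scale-invariant unconstrained online learning"
arXiv:1708.07042 - [2017]

LIN D., YE H. and ZHANG Z. - "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations"
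arXiv:2109.01974 - [2021]

LIU B., LI C. and WEN Z. - "The minimum Q-order of BFGS with exact line search is one"
arXiv:2609.00596 - [2026]

MARTÍNEZ J.M. - "A quasi-Newton method with modification of one column per iteration"
Computing - 33 - [1984], 353-362

MASCARENHAS W.F. - "The BFGS method with exact line searches fails for non-convex objective functions"
Math. Programming - 99 - [2004], 49-61

NEMIROVSKI A.S., YUDIN D.B. - "Problem complexity and method efficiency in optimization"
Wiley - [1983]

PALOSCHI J.R., PERKINS J.D. - "Scale invariant Quasi-Newton methods for the solution of nonlinear equations"
INMABB, Bahía Blanca - Informe Técnico Interno 16 - [1988]

ROSS S., MINEIRO P. and LANGFORD J. - "Normalized online learning"
arXiv:1305.6646 - [2013]

SCHLENKRICH S., GRIEWANK A. and WALTHER A. - "On the local convergence of adjoint Broyden methods"
Math. Programming - 121 - [2010], 221-247

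## NOTATION USED

| Symbol | Meaning |
|---|---|
| $[x]_i$ | component $i$ of $x$; in the proof of theorem 4.1, block $i$ |
| $e_k$ | the error $x_k-x_*$ |
| $r_k$ | the vector supplied in place of $f(x_k)$ in a record |
| $Z$, $U$ | the coordinates shrunk by $S_t$, and those in which the error is kept large |
| $P$, $u_k$ | the projection onto $U$, and $Pe_k$ |
| $R_k$ | $\{0\}$ for full steps, $\mathrm{span}(r_k)$ for arbitrary step lengths |
| $D_k$, $\Lambda_k$ | $PB_k^{-1}R_k$ and $u_{k+1}+D_k$ |
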